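# Conventions and coexistence under single-update fictitious play: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite population plays a symmetric 2×2 game in which no player is indifferent against a pure strategy. In each period one player adds an observation to a private history, according to a majoritarian learning map. We give a short proof that beliefs converge almost surely to a fixed point of the learning map, outside one boundary case. For coordination games there is no exception. The proof there is a second-moment computation, and it also shows that the expected time to reach a convention is finite. For games with no symmetric pure equilibrium, the indifference threshold must not be one of the probabilities used by the learning map. This condition is missing from the original statement and cannot be removed: when it fails, convergence to the fixed points has probability zero.

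## 1 Introduction

Fictitious play (Brown (1951), Robinson (1951)) is a classical account of how an equilibrium might be learned. Ellison (1997) placed it in a population whose members know only their own experience. The paper revisited here, cited as [S], studies a variant in which a single player learns in each period. Its main theorem says that beliefs converge almost surely to the fixed points of a majoritarian learning map. The outcome is a convention in a coordination game ([S], Proposition 2), coexistence in a game with no symmetric pure equilibrium (Proposition 4), and defection in the prisoners' dilemma (Proposition 5).

The proof in [S] is the only one we know of. It represents the histories as an urn with $2N$ colors and invokes a theorem of Arthur, Ermoliev and Kaniovski (1987) on discontinuous urn functions. This requires locating the generalized zeros of the drift, including those on its surfaces of discontinuity, and constructing auxiliary Lipschitz functions.

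We use neither urns nor stochastic approximation. Each history is summarized by an additive score whose sign determines the player's strategy. Players do not observe themselves, so an $A$ player sees fewer $A$ players than a $B$ player does. In a coordination game this pulls the scores of disagreeing players together. Once the scores are close, a bounded run of favorable observations ends the disagreement. In a game with no symmetric pure equilibrium, outside the boundary case, the population keeps returning to the equilibrium split, and at each visit it has a fixed chance of staying there forever. In the boundary case we show that the statement in [S] is false.

Several ingredients have precedents. An additive score drives the opinion model of Martins (2008). That private beliefs become homogeneous is the theme of Fudenberg and Takahashi (2011), for smooth best replies. Perepelitsa (2019) observes, in a mean-field approximation, that the counts of all players share a common drift. Mean-square estimates of synchronization are familiar for interacting urns (Crimaldi et al. (2019)). Our hitting-time estimate follows the method of Foster (1953), and combining a chance of lock-in with a zero–one law is a standard device for reinforced processes (see the survey of Pemantle (2007)). The step specific to this model is the drift inequality (4) below.

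Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The longer proofs are in the Appendix. The finite-memory, logit and experience-weighted variants in [S] are not considered.

## 2 The model

There are $N\ge 2$ players, and the game $G$ has the row payoffs of Table 1.

| | $A$ | $B$ |
|---|---|---|
| $A$ | $\pi_{11}$ | $\pi_{12}$ |
| $B$ | $\pi_{21}$ | $\pi_{22}$ |

*Table 1: Payoffs of $G$, with $\pi_{11}\ne\pi_{21}$ and $\pi_{22}\ne\pi_{12}$.*

**Strategies:** In period $t=0,1,\dots$, player $i$ holds $w_i^t\ge1$ observations, of which $w_{i,1}^t$ are $A$. The initial histories are arbitrary. The player best-replies to the belief $x_i^t=w_{i,1}^t/w_i^t$. There are three classes of games, and ties are broken as in [S].

- In a *coordination game*, $\pi_{11}>\pi_{21}$ and $\pi_{22}>\pi_{12}$. Player $i$ plays $A$ if and only if $x_i^t\ge\mu$.
- In a *game with no symmetric pure equilibrium*, both inequalities are reversed. Player $i$ plays $A$ if and only if $x_i^t\le\mu$.
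- In the remaining games one strategy is strictly dominant and is always played.

In the first two classes,
$$\mu=\frac{\pi_{22}-\pi_{12}}{\pi_{11}-\pi_{21}+\pi_{22}-\pi_{12}}\in(0,1).$$

**The evolution of beliefs:** In each period one player $i$ is drawn uniformly, independently of the past. This player records $A$ with probability $m_i(x^t)$, and records $B$ otherwise. The *learning map* is $M=(m_1,\dots,m_N)$, and $S$ is its set of fixed points. We write $\mathcal F_t$ for the information available at the start of period $t$, and $I[\cdot]$ for an indicator.

**Definition.** $M$ is *majoritarian* if $m_i(x)=f(n_{-i})$, where $n_{-i}$ counts the $A$ players other than $i$ and
$$0=f(0)<f(1)<\dots<f(N-1)=1.$$
It is *uniform* if $f(n)=n/(N-1)$.

Let $n_t$ be the number of $A$ players in period $t$, and put $m_i^t=m_i(x^t)$. For a majoritarian map,
$$m_i^t=\begin{cases}f(n_t-1)&\text{if $i$ plays $A$,}\\ f(n_t)&\text{if $i$ plays $B$.}\end{cases}\tag{1}$$

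**Definition.** In the first two classes of games, the *score* of player $i$ is
$$z_i^t=w_{i,1}^t-\mu w_i^t=w_i^t(x_i^t-\mu).$$

The score has the sign of $x_i^t-\mu$. It rises by $1-\mu$ when $i$ records $A$ and falls by $\mu$ when $i$ records $B$. Hence
$$E[z_i^{t+1}-z_i^t\mid\mathcal F_t]=\frac{m_i^t-\mu}{N}.\tag{2}$$

## 3 Symmetric games

**Theorem 1.** *Let $G$ be as in Table 1 and let the learning map be majoritarian. Call the model* exceptional *if $G$ has no symmetric pure equilibrium and $\mu$ is a value of $f$.*

*If the model is not exceptional, then almost surely the strategy profile is eventually constant and $x^t$ converges to a point of $S$. If in addition the map is uniform, the final profile is a Nash equilibrium of the game in which each player meets a uniformly drawn opponent.*

*If the model is exceptional, then $x^t$ converges to $S$ with probability zero.*

*Proof.* The claims about convergence are Propositions 1–4 below. In each convergent case, the final profile is the one induced by the limit $x^*\in S$. Under the uniform map $x_i^*=n_{-i}/(N-1)$, so every player best-replies to the true distribution of opponents. ∎

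### 3.1 Symmetric coordination games

**Proposition 1.** *Let $G$ be a coordination game and let the learning map be majoritarian. The first period $\tau$ in which all players use the same strategy satisfies $E[\tau]<\infty$. No player switches after $\tau$, and $x^t$ converges almost surely to $(1,\dots,1)$ or $(0,\dots,0)$. Both points lie in $S$.*

*Proof.* Given in Appendix 5.1. ∎

This contains Proposition 2 of [S]. It also covers the parking and currency games of [S], which generate the same belief process.

### 3.2 Games with no symmetric pure-strategy equilibria

Let $n^*\in\{1,\dots,N-1\}$ be determined by $f(n^*-1)\le\mu<f(n^*)$. This is the number written $\lfloor f^{-1}(\mu)\rfloor+1$ in [S].

**Proposition 2.** *Let $G$ have no symmetric pure equilibrium, let the learning map be majoritarian, and suppose that $\mu$ is not a value of $f$. Almost surely the profile is eventually constant, with $n^*$ players using $A$. Their beliefs converge to $f(n^*-1)$, the other beliefs converge to $f(n^*)$, and the limit lies in $S$.*

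*Proof.* Given in Appendix 5.2. ∎

Proposition 4 of [S] asserts more in two respects, and neither assertion holds. First, it calls the limit deterministic. This is true only up to relabeling, since players with identical initial histories are equally likely to end up playing $A$. Second, it allows $\mu$ to be a value of $f$, as happens for the uniform map with $N=3$ and $\mu=1/2$.

**Proposition 3.** *Let $G$ have no symmetric pure equilibrium, let the learning map be majoritarian, and suppose that $\mu$ is a value of $f$. For all initial histories, $P[\operatorname{dist}(x^t,S)\to0]=0$.*

*Proof.* Given in Appendix 5.3. ∎

None of the convergence proofs depends on Proposition 3.

### 3.3 Symmetric dominance solvable games

**Proposition 4.** *Let $G$ have a strictly dominant strategy and let the learning map be majoritarian. Then $x^t$ converges almost surely to the unique point of $S$.*

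*Proof.* Everyone plays the dominant strategy at every belief, so $M$ is constant, equal to $(1,\dots,1)$ or $(0,\dots,0)$. Only the dominant strategy is recorded, and almost surely each player is drawn infinitely often. ∎

## 4 Conclusion

Convergence in this model rests on the gap between $f(n-1)$ and $f(n)$ in (1). In a coordination game the gap draws the scores together until the players agree. In a game with no symmetric pure equilibrium it keeps the two groups apart, provided that $\mu$ lies strictly inside it. Our bound on the expected time to a convention is crude, and the true dependence on $N$ remains to be determined.

## 5 Appendix

### 5.1 Proof of Proposition 1

Put $\delta=\min_{1\le n\le N-1}\,(f(n)-f(n-1))>0$ and $K=N^2/(2\delta)$. Define
$$V_t=\sum_{i<j}(z_i^t-z_j^t)^2,\qquad R_t=\max_i z_i^t-\min_i z_i^t,\qquad C_t=\{t<\tau,\ R_t\le K\}.$$

**I – Disagreement pulls the scores together.** In one period only $N-1$ of the differences $z_i-z_j$ change, each by at most $1$. Expanding the squares and using (2) gives
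$$E[V_{t+1}-V_t\mid\mathcal F_t]\le N-1+\frac2N\sum_{i<j}(z_i^t-z_j^t)(m_i^t-m_j^t).\tag{3}$$
By (1), a term of the sum vanishes when $i$ and $j$ play the same strategy. Otherwise the $A$ player has the larger score and the smaller $m$, so the term is at most $-\delta|z_i^t-z_j^t|$. Before $\tau$, the highest score belongs to an $A$ player and the lowest to a $B$ player. Therefore, on $\{t<\tau\}$,
$$E[V_{t+1}-V_t\mid\mathcal F_t]\le N-1-\frac{2\delta}{N}R_t\le-1+N\,I[C_t].\tag{4}$$
Multiply by $I[t<\tau]$, take expectations, and sum over $t<T$. The left side telescopes to $E[V_{\min(T,\tau)}]-V_0\ge -V_0$. Letting $T\to\infty$ yields
$$E[\tau]\le V_0+N\sum_{t\ge0}P[C_t].\tag{5}$$

**II – Close scores give a fixed chance of agreement.** Put $L=N\lceil K/(1-\mu)\rceil$ and $\varepsilon=(\delta/N)^L$. On $C_t$ some score is nonnegative, so all scores are at least $-K$. Each $B$ player therefore becomes an $A$ player after recording $A$ at most $\lceil K/(1-\mu)\rceil$ times in a row.

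In any period $s<\tau$, the conditional probability that a $B$ player is drawn and records $A$ is at least $f(n_s)/N\ge\delta/N$. Starting from $C_t$, an unbroken run of such periods produces unanimity within $L$ steps. Hence $P[t<\tau\le t+L]\ge\varepsilon P[C_t]$. At most $L$ values of $t$ satisfy $t<\tau\le t+L$, so summing over $t$ gives $\sum_tP[C_t]\le L/\varepsilon$. By (5),
$$E[\tau]\le V_0+NL/\varepsilon<\infty.$$

Since $f(0)=0$ and $f(N-1)=1$, a unanimous population records only its common strategy, and so remains unanimous. Almost surely every player is drawn infinitely often, so the beliefs all tend to $1$ or all tend to $0$. The same two values of $f$ show that both limits lie in $S$. ∎

**Remark.** [S] also mentions recording the majority of a sample of $r=2h+1\le N-1$ other players. For $r\ge3$ this map is not strictly increasing, but the proof still applies. Here
$$f(n)-f(n-1)=\binom{n-1}{h}\binom{N-1-n}{h}\Big/\binom{N-1}{r},$$
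which vanishes only if $f(n)=0$ or $f(n-1)=1$. Let $\delta$ be the least positive increment of $f$. Let $\tau$ be the first period in which the players are unanimous, or $f(n_t)=0$, or $f(n_t-1)=1$. Steps I and II then give $E[\tau]<\infty$ as before. From $\tau$ on only one action is ever recorded, so the beliefs again converge to a convention.

### 5.2 Proof of Proposition 2

We use the strong law of large numbers and the following textbook result (Durrett (2019)).

**Theorem 2** (Lévy's zero–one law). *For every event $D\in\sigma(\bigcup_t\mathcal F_t)$, $P[D\mid\mathcal F_t]\to I[D]$ almost surely.*

Construct the process from independent variables $i_t$, uniform on the players, and $U_t$, uniform on $(0,1)$. In period $t$, player $i_t$ records $A$ if and only if $U_t\le m_{i_t}^t$. Take $\mathcal F_t$ to be generated by the draws before period $t$. Conditioning on the sequence $(i_s)$ shows that the $N$ sequences $(U_s:s\ge t,\ i_s=i)$ are independent sequences of independent uniform variables, and are independent of $\mathcal F_t$. By the strong law, almost surely, for each player $i$ and each value $p$ of $f$,
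$$m_i^t\ge p\text{ eventually}\ \Rightarrow\ \liminf x_i^t\ge p,\qquad m_i^t\le p\text{ eventually}\ \Rightarrow\ \limsup x_i^t\le p.\tag{6}$$

Recall that now $i$ plays $A$ if and only if $z_i^t\le0$, and that $f(n^*-1)<\mu<f(n^*)$.

**I – Almost surely $n_t=n^*$ infinitely often.** The count $n_t$ moves by at most one per period. If it equals $n^*$ only finitely often, it eventually stays above $n^*$ or eventually stays below.

In the first case (1) gives $m_i^t\ge f(n^*)>\mu$ for all $i$ and all large $t$. By (6) everyone eventually plays $B$, a contradiction. In the second case $m_i^t\le f(n^*-1)<\mu$, so everyone eventually plays $A$, again a contradiction.

**II – Each visit has a fixed chance of lasting forever.** A random walk with bounded steps of negative mean has positive probability of never exceeding its starting point. Indeed, it tends to $-\infty$, so for some fixed $k$ it attains its maximum at step $k$ with positive probability, and its increments after step $k$ form a copy of the walk. The symmetric statement holds for positive mean.

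Suppose that $n_t=n^*$. Until someone switches, the scores, each observed at its owner's updates, follow $N$ independent random walks. The mean step is $f(n^*-1)-\mu<0$ for an $A$ player and $f(n^*)-\mu>0$ for a $B$ player. With a probability $\eta>0$ that depends only on $N$, $f$ and $\mu$, no $A$ player's walk ever rises above its start and no $B$ player's walk ever falls below its start. In that event nobody ever switches.

Let $D$ be the event that the profile is eventually constant with $n^*$ players using $A$. By Steps I and II, almost surely $P[D\mid\mathcal F_t]\ge\eta$ for infinitely many $t$. Theorem 2 gives $P[D]=1$. The limits of the beliefs follow from (1) and (6). They induce the final profile, so the limit lies in $S$. ∎

### 5.3 Proof of Proposition 3

This proof uses two more textbook facts. First, a martingale with bounded increments is almost surely $o(t)$. Second, we use Donsker's theorem (Billingsley (1999)) together with the full support of Wiener measure, in the following form. Let $W$ be a random walk in $\mathbb R^d$ with bounded centered steps and nonsingular covariance. Let $O$ be a nonempty open set, in the uniform norm, of continuous paths on $[0,b]$ starting at $0$. Then the probability that the linearly interpolated path $s\mapsto W^{st}/\sqrt t$ lies in $O$ has a positive lower limit as $t\to\infty$.

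**I – Reduction.** Let $\mu=f(k)$, so that $1\le k\le N-2$. No point of $S$ induces a unanimous profile. By (1), a point of $S$ with $n$ players using $A$ satisfies $f(n-1)\le\mu<f(n)$. Thus it has a set $J$ of $k+1$ players with belief $\mu$, and the others, whom we call outsiders, have belief $f(k+1)>\mu$. The set $S$ is finite and $x^{t+1}-x^t\to0$ almost surely. It therefore suffices to show that $P[x^t\to x^*]=0$ for each $x^*\in S$.

Suppose that $x^t\to x^*$. From some period $t_0$ on the outsiders play $B$, so $n_t\le k+1$. For an outsider $j$, equation (2) and the martingale fact give
$$z_j^t=\frac1N\sum_{s<t}(f(n_s)-\mu)+o(t).$$
Since $w_j^t/t\to1/N$, the time average of $f(n_s)$ tends to $f(k+1)$. Hence the periods in which some member of $J$ plays $B$ have density zero.

Now fix $t_0$ and consider the modified process in which the outsiders are forced to play $B$ from $t_0$ on. It agrees with the original process whenever they do so anyway. Condition on $\mathcal F_{t_0}$ and restart the clock at $t_0$. As there are countably many choices of $t_0$, it suffices to show that the following event has probability one in the modified process:
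$$D=\{\text{for infinitely many $t$, some member of $J$ plays $B$ throughout }[2t,3t]\}.$$

**II – Comparison with a centered walk.** For $i\in J$ let
$$W_i^t=\sum_{s<t}I[i_s=i]\,\big(I[U_s\le\mu]-\mu\big).$$
The vector $W$ is a centered random walk whose covariance is $\mu(1-\mu)/N$ times the identity. For $i\in J$ we have $m_i^s\le f(k)=\mu$, with equality when all other members of $J$ play $A$. So $z_i-W_i$ never increases, and it is unchanged in those periods.

Take $t$ with $\sqrt t\ge1+\max_i|z_i^0|$, and let
$$H_t=\Big\{\max_{s\le t}|W_i^s|\le4\sqrt t\ \text{ and }\ W_i^t\le-3\sqrt t\ \text{ for all }i\in J\Big\}.$$
On $H_t$ we have $z_i^t\le-2\sqrt t$ for all $i\in J$. Let $u$ be the earliest period such that all of $J$ plays $A$ throughout $[u,t]$. Either $u=0$ or a member has just switched, so some $i\in J$ has $z_i^u\ge-\sqrt t$. For this member,
$$z_i^t=z_i^u+W_i^t-W_i^u\ge-9\sqrt t.$$

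Let $\ell$ be the member of $J$ with the highest score in period $t$, taking the least index in a tie. Let $H_t'$ be the event that
$$W_j^s-W_j^t\le\sqrt t\quad(j\in J\setminus\{\ell\},\ t\le s\le3t),\qquad W_\ell^s-W_\ell^t\ge10\sqrt t\quad(2t\le s\le3t).$$
On $H_t\cap H_t'$, the members other than $\ell$ play $A$ throughout $[t,3t]$. Hence $z_\ell^s=z_\ell^t+W_\ell^s-W_\ell^t\ge\sqrt t$ on $[2t,3t]$, and $\ell$ plays $B$ throughout that interval.

By Donsker's theorem there is $c>0$ such that $P[H_t'\mid\mathcal F_t]\ge c$ for all large $t$, and $\liminf_tP[H_t\mid\mathcal F_r]\ge c$ for every fixed $r$. The constant does not depend on $r$, because the first $r$ steps vanish under the scaling. Consequently
$$P[D\mid\mathcal F_r]\ge\limsup_tP[H_t\cap H_t'\mid\mathcal F_r]\ge c^2$$
for every $r$, and Theorem 2 gives $P[D]=1$. ∎

## References

[S] The source paper, on fictitious play with one updating player per period. The available copy omits its title and authors.

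Arthur, W. B., Ermoliev, Y. M. and Kaniovski, Y. M. (1987). Theorem 2, as quoted in [S], Appendix 8.1.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Brown, G. W. (1951). Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*. Wiley.

Crimaldi, I., Dai Pra, P., Louis, P.-Y. and Minelli, I. G. (2019). Synchronization and functional central limit theorems for interacting reinforced random walks. *Stochastic Processes and their Applications* 129. arXiv:1602.06217.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

Ellison, G. (1997). Learning from personal experience: one rational guy and the justification of myopia. *Games and Economic Behavior* 19, 180–210.

Foster, F. G. (1953). On the stochastic matrices associated with certain queuing processes. *Annals of Mathematical Statistics* 24, 355–360.

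Fudenberg, D. and Takahashi, S. (2011). Heterogeneous beliefs and local information in stochastic fictitious play. *Games and Economic Behavior* 71, 100–120.

Martins, A. C. R. (2008). Continuous opinions and discrete actions in opinion dynamics problems. *International Journal of Modern Physics C* 19. arXiv:0711.1199.

Pemantle, R. (2007). A survey of random processes with reinforcement. *Probability Surveys* 4, 1–79.

Perepelitsa, M. (2019). Learning by fictitious play in large populations. arXiv:1901.02907.

Robinson, J. (1951). An iterative method of solving a game. *Annals of Mathematics* 54, 296–301.
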